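# A Tight Analysis of Linear Maps for Data Visualization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear visualization methods such as t-SNE are usually motivated by the failure of PCA and random projections to draw clusters apart. We ask whether linearity is to blame. In the framework of Arora, Hu and Kothari (2018), we determine the separation at which every mixture of $k$ unit-variance Gaussians can be visualized by a linear map to the plane. It is $\Theta(k)$ if a small constant fraction of the points may be discarded, and $\Theta(k\sqrt{\log n})$ if all $n$ points must be placed correctly. The upper bounds hold in every dimension $d$. The lower bounds apply to all linear maps, once $d\ge k$ and $n$ is polynomially large.

The optimal separation is attained without labels by a non-convex variant of PCA built from the Student kernel of t-SNE. On every dataset, every approximate local maximum of this objective has two properties. It draws separated clusters apart, even when most of the data are adversarial outliers. Conversely, any large set that it draws as a small blob has small variance in every direction of $\mathbb R^d$.

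## 1 Introduction

A scatter plot is easiest to interpret when its axes are linear combinations of the measured features. New points can then be added without recomputation, and a gap in the plot certifies a gap in the data. Yet high-dimensional clusters are now almost always drawn with nonlinear methods such as t-SNE (van der Maaten and Hinton, 2008), because the familiar linear maps put different clusters on top of each other.

Arora, Hu and Kothari (2018) gave this practice a rigorous basis. They defined what it means to visualize a clustering, and proved that t-SNE visualizes mixtures of unit-variance Gaussians in $\mathbb R^d$ whose means are $\tilde\Omega(d^{1/4})$ apart. They contrasted this with two linear methods. A random projection needs separation $\Omega(\sqrt d)$. PCA can fail at any separation: if eight clusters sit at the corners of a box with unequal sides, it discards the shortest side, however long that side is.

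This comparison involves two particular linear maps, and it leaves a basic question open. *When can some linear map visualize the clusters, and can that map be found without knowing them?* We answer both parts. The obstacle to linear visualization turns out to be the number of clusters, and the dimension plays almost no role.

**Formalizing Linear Visualization.** Let $x_1,\dots,x_n\in\mathbb R^d$ have ground-truth clusters $\mathcal C_1,\dots,\mathcal C_k$, which partition $[n]$.

**Definition 1.1** (Visualization; Arora et al., 2018). *Points $y_1,\dots,y_n$ form a $(1-\epsilon)$-visualization if there is a partition $\mathcal P_1,\dots,\mathcal P_k,\mathcal P_{\rm err}$ of $[n]$ such that:*

1. *$|\mathcal P_{\rm err}|\le\epsilon n$, and $|\mathcal P_\ell\triangle\mathcal C_\ell|\le\epsilon|\mathcal C_\ell|$ for all $\ell$;*
2. *if $i,i'\in\mathcal P_\ell$ and $j\in\mathcal P_{\ell'}$ with $\ell\neq\ell'$, then $y_i\ne y_j$ and $\|y_i-y_{i'}\|\le\frac12\|y_i-y_j\|$.*

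*The visualization is* full *if $\epsilon=0$, and* linear *if $y_i=Ax_i$ for some matrix $A$.*

**Remark.** We add the condition $y_i\ne y_j$ to exclude the zero map. We also read the original definition as using one error set for all clusters, a choice that makes no difference for full visualization. Unless stated otherwise, the $y_i$ lie in $\mathbb R^2$.

### 1.1 Our Results

Our only requirement on a cluster is that it be narrow in each single direction. Its pairwise distances need not be small or concentrated.

**Definition 1.2** (Thin cluster). *A nonempty set $\mathcal C\subseteq[n]$ is $(r,\epsilon)$-thin about a center $\mu\in\mathbb R^d$ if, for every unit vector $u$, at most $\epsilon|\mathcal C|/2$ indices $i\in\mathcal C$ satisfy $|\langle u,x_i-\mu\rangle|>r$. The* weight *of a set $\mathcal C$ is $w(\mathcal C)=|\mathcal C|/n$.*

A large sample from $\mathcal N(\mu,I)$ is $(O(1),0.01)$-thin, although its radius is about $\sqrt d$.

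PCA maximizes the average of $\|y_i-y_j\|^2$ over orthogonal projections. We replace the squared distance by $\log(1+\|y_i-y_j\|^2/\tau^2)$, the negative logarithm of t-SNE's Student kernel at resolution $\tau$, and maximize

$$F(A)=\frac1{n^2}\sum_{i,j\in[n]}\log\left(1+\frac{\|A(x_i-x_j)\|^2}{\tau^2}\right)-\|A\|_F^2,\qquad A\in\mathbb R^{2\times d}.\tag{1}$$

The objective uses neither the labels nor $k$. Our main theorem says that it does not matter which local maximum one finds.

**Theorem 1.3** (Informal, see Theorem 3.1). *For every dataset, every approximate local maximum $A$ of (1) satisfies $\|A\|_F\le2$ and has the following properties.*

(a) *Any set of weight $w$ that $A$ draws with diameter at most $\tau$ has standard deviation at most $2\tau/w$ in every direction of $\mathbb R^d$.*

(b) *$A$ visualizes every family of disjoint $(\tau/16,\epsilon)$-thin clusters in which clusters of weights $w,w'$ have centers at least $5\tau/\sqrt{ww'}$ apart. The remaining points may be arbitrary.*

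**Proof Technique.** The potential $\phi(y)=\log(1+\|y\|^2)$ has two useful features. First, $\langle y,\nabla\phi(y)\rangle$ is bounded. Distant pairs therefore gain little from stretching the picture, and the first-order condition bounds $\|A\|_F$.

Second, the Laplacian of $\phi$ in the plane is positive everywhere and bounded below near the origin. Suppose that many pairs of points differ along a direction $u$ but are drawn close together. We try tilting each of the two screen axes toward $u$, and add the two second derivatives. The overlapping pairs contribute a large positive amount, and no other pair contributes a negative amount. So one of the two tilts has positive curvature, and $A$ is not a local maximum.

**Application to Mixture Models.** For comparable weights, condition (b) asks for separation proportional to $k$.

**Corollary 1.4** (Informal, see Corollaries 3.5 and 3.6). *Consider a mixture of $k$ distributions with comparable weights and covariances at most $I$. If the means are $Ck$ apart, then a linear $0.99$-visualization of the sample can be found in polynomial time, even if $99\%$ of the input consists of added outliers. For a mixture of Gaussians, separation $Ck\sqrt{\log n}$ suffices for a full linear visualization.*

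No linear map does better in the worst case, even if it is chosen with knowledge of the labels.

**Theorem 1.5** (Informal, see Theorem 4.1). *Let $d\ge k$, let $\epsilon$ be small, and let $n$ be polynomially large. The separation at which every equal-weighted mixture of $k$ unit-variance Gaussians has a linear $(1-\epsilon)$-visualization is*
$$\Theta\left(k\sqrt{\log\min\{n,1/\epsilon\}}\right).$$
*On a screen of fixed dimension $m\ge2$, the factor $k$ becomes $k^{1/2+1/m}$. On a line it becomes $\tilde\Theta(k^2)$.*

The table compares sufficient separations for constant $\epsilon$. The rows for random projections come from a union bound over pairs of clusters.

| Method | Linear | Separation |
|---|---|---|
| PCA | yes | none suffices |
| Random projection | yes | $O(k\sqrt d)$ |
| Random projection within the span of the means | yes | $O(k^{3/2})$ |
| t-SNE (Arora et al., 2018) | no | $\tilde O(d^{1/4})$ |
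| Any local maximum of (1) | yes | $O(k)$, optimal for linear maps |

Up to logarithmic factors, nonlinearity is therefore needed at separation $d^{1/4}$ exactly when $k$ exceeds $d^{1/4}$. Below the threshold, our method still degrades at the best possible rate: at separation $\Delta$, each cluster collides with only $O(k^2/\Delta^2)$ others (Theorem 4.5).

### 1.2 Related Work

Linderman and Steinerberger (2019), Arora et al. (2018) and Cai and Ma (2022) prove guarantees for t-SNE on clustered data, and Li and Mossel (2026) prove limitations. Bergam et al. (2025) show that the strength of a clustering cannot be read from a t-SNE plot. They also show that one added point can erase the clusters, provably at perplexity one and experimentally at larger perplexities. Theorem 1.3 gives positive guarantees addressing both concerns.

Our objective is a projection pursuit index (Friedman and Tukey, 1974), and logarithmic indices are not new. The closest is the t-PCA of De Bie et al. (2015), which applies the same logarithm to centered points rather than to differences of points. Tao et al. (2009) maximize a geometric mean of divergences between labeled classes, and Bian and Tao (2011) maximize the smallest distance between them. We know of no earlier separation threshold, or guarantee for all local optima, for such methods. Guarantees for all local optima are known for other non-convex problems, such as matrix completion (Ge et al., 2016).

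The closest mathematical precedent is the complex plank theorem of Ball (2001). Applied to the differences of *known* centers, it yields the existence of a good planar map at separation $O(k)$. Its proof, as streamlined by Ortega-Moreno (2021), applies the maximum principle at a global maximum of a product of linear forms. The idea of pairing a logarithmic objective with subharmonicity comes from there; see also Wang (2026) for regularized logarithmic potentials in product inequalities. What we add is a spectral inequality that holds at every approximate local maximum. This inequality is what allows unlabeled data, outliers and an efficient algorithm.

Clustering itself is possible at smaller separation, both for spherical Gaussians (Vempala and Wang, 2004) and for bounded covariances (Diakonikolas et al., 2023). By Theorem 1.5, linear visualization needs polynomially more separation than clustering.

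## 2 Preliminaries and Notation

We write $\|A\|_F$ and $\|A\|_2$ for the Frobenius and spectral norms. Points are *$\Delta$-separated* if their pairwise distances are at least $\Delta$. The letters $c,C$ denote positive constants, which may change from line to line and may depend on the screen dimension. We have not optimized them.

We use two standard facts. The first is the Vapnik–Chervonenkis bound (Vershynin, 2018, Section 8.3) combined with the bounded differences inequality.

**Fact 2.1.** *For $N$ i.i.d. points in $\mathbb R^d$, with probability at least $1-\delta$, the empirical and true probabilities of every halfspace differ by at most $C\sqrt{(d+\log(1/\delta))/N}$.*

**Fact 2.2.** *If $v\in\mathbb R^d$ is a unit vector and $u$ is uniform on the unit sphere, then $\Pr[|\langle u,v\rangle|\le s]\le s\sqrt d$.*

**The Algorithm.** For any vectors $v_{ij}\in\mathbb R^d$, let

$$F(A)=\frac1{n^2}\sum_{i,j}\phi(Av_{ij})-\|A\|_F^2,\qquad\phi(y)=\log(1+\|y\|^2).\tag{2}$$

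Objective (1) is the case $v_{ij}=(x_i-x_j)/\tau$. We call $A$ *stable* if $\|\nabla F(A)\|_F\le1$ and $\nabla^2F(A)\preceq I$. Every local maximum is stable. The following standard ascent method finds a stable matrix.

---

**Algorithm 1**

**Input:** vectors $v_{ij}$

1. Set $D\leftarrow1+\max_{i,j}\|v_{ij}\|$ and $A\leftarrow0$.
2. While $A$ is not stable:
   - If $\|\nabla F(A)\|_F>1$, set $A\leftarrow A+cD^{-2}\nabla F(A)$.
   - Otherwise, take a unit top eigenvector $B$ of $\nabla^2F(A)$ with $\langle\nabla F(A),B\rangle\ge0$, and set $A\leftarrow A+cD^{-3}B$.

**Output:** $A$

---

## 3 Visualization via Linear Maps

Throughout this section, $r=\tau/16$.

**Theorem 3.1.** *Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary, and let $A$ be stable for (1). Then $\|A\|_F\le2$, and the following hold.*

(a) *If $\mathcal S\subseteq[n]$ is nonempty and $\{Ax_i:i\in\mathcal S\}$ has diameter at most $R$, then $\{x_i:i\in\mathcal S\}$ has standard deviation at most $(\tau+R^2/\tau)/w(\mathcal S)$ in every direction.*

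(b) *Let $0\le\epsilon\le1/5$, and let $\mathcal C_1,\dots,\mathcal C_k\subseteq[n]$ be disjoint and $(r,\epsilon)$-thin about $\mu_1,\dots,\mu_k$. Suppose that*
$$\|\mu_\ell-\mu_{\ell'}\|\ge\frac{5\tau}{\sqrt{w(\mathcal C_\ell)w(\mathcal C_{\ell'})}}\qquad\text{for all }\ell\ne\ell'.$$
*Then $\|A(\mu_\ell-\mu_{\ell'})\|>12r$ for all $\ell\neq\ell'$, and $A$ gives a $(1-\epsilon)$-visualization of the points in $\mathcal C_1\cup\dots\cup\mathcal C_k$.*

**Remark.** One matrix $A$ works for all such families at once. Points outside the clusters may be drawn anywhere, but they cannot cause the clusters to merge.

The proof rests on two lemmas, which we prove in Section 3.1.

**Lemma 3.2** (Overlap inequality). *Let $A$ be stable for (2), with arbitrary vectors $v_{ij}$. Then $\|A\|_F\le2$, and for every unit vector $u$ and every $s\ge0$,*
$$\frac1{n^2}\sum_{(i,j):\,\|Av_{ij}\|\le s}\langle u,v_{ij}\rangle^2\le2(1+s^2)^2.\tag{3}$$

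Given $A$, the *core* of a cluster $\mathcal C$ with center $\mu$ is the set of $i\in\mathcal C$ with $\|A(x_i-\mu)\|\le2r$. An index in the core is *$u$-good* if also $|\langle u,x_i-\mu\rangle|\le r$.

**Lemma 3.3** (Cores are large). *Let $\|A\|_F\le2$ and let $\mathcal C$ be $(r,\epsilon)$-thin. Then its core has size at least $(1-\epsilon)|\mathcal C|$. For each unit vector $u$, at least $(1-3\epsilon/2)|\mathcal C|$ indices are $u$-good.*

*Proof of Theorem 3.1.* The norm bound is part of Lemma 3.2.

For (a), let $\sigma_u^2$ be the variance of $\langle u,x_i\rangle$ over $i\in\mathcal S$. Then
$$\frac1{n^2}\sum_{i,j\in\mathcal S}\langle u,v_{ij}\rangle^2=\frac{2w(\mathcal S)^2\sigma_u^2}{\tau^2}.$$
By (3) with $s=R/\tau$, this is at most $2(1+R^2/\tau^2)^2$, as required.

For (b), take two of the clusters, with weights $w,w'$ and centers $\mu,\mu'$. Put $\Delta=\|\mu-\mu'\|$ and $u=(\mu-\mu')/\Delta$, and suppose that $\|A(\mu-\mu')\|\le12r$. If $i$ and $j$ are $u$-good indices, one from each cluster, then
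$$\|Av_{ij}\|\le\frac{2r+12r+2r}{\tau}=1,\qquad|\langle u,v_{ij}\rangle|\ge\frac{\Delta-2r}{\tau}>\frac4{\sqrt{ww'}}.\tag{4}$$
At least half of each cluster is $u$-good, so there are at least $ww'n^2/2$ such ordered pairs. The left side of (3) with $s=1$ therefore exceeds $8$, a contradiction.

Hence the images of the centers are more than $12r$ apart. Let $\mathcal P_\ell$ be the core of $\mathcal C_\ell$. Its image has diameter at most $4r$ and is at distance more than $8r$ from the image of every other core. Lemma 3.3 gives the size conditions in Definition 1.1. □

### 3.1 Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* We have $\nabla\phi(y)=2y/(1+\|y\|^2)$. For $y\in\mathbb R^2$ this gives
$$\langle y,\nabla\phi(y)\rangle\le2,\qquad\partial_1^2\phi(y)+\partial_2^2\phi(y)=\frac4{(1+\|y\|^2)^2}.\tag{5}$$
By stability and the first part of (5),
$$-\|A\|_F\le\langle\nabla F(A),A\rangle=\frac1{n^2}\sum_{i,j}\langle Av_{ij},\nabla\phi(Av_{ij})\rangle-2\|A\|_F^2\le2-2\|A\|_F^2.$$
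Thus $\|A\|_F\le2$.

For $a\in\{1,2\}$, let $B_a=e_au^\top$. Then $\|B_a\|_F=1$ and $B_av=\langle u,v\rangle e_a$, so stability gives
$$\frac1{n^2}\sum_{i,j}\langle u,v_{ij}\rangle^2\,\partial_a^2\phi(Av_{ij})-2=\nabla^2F(A)[B_a,B_a]\le1.$$
Adding these two inequalities and using the second part of (5), we obtain
$$\frac1{n^2}\sum_{i,j}\frac{\langle u,v_{ij}\rangle^2}{(1+\|Av_{ij}\|^2)^2}\le\frac32.$$
All terms are nonnegative. Keeping only those with $\|Av_{ij}\|\le s$ proves (3). □

*Proof of Lemma 3.3.* Apply Definition 1.2 to the direction of each nonzero row of $A$. Outside at most $\epsilon|\mathcal C|$ indices, this gives $\|A(x_i-\mu)\|\le r\|A\|_F\le2r$. Applying the definition to $u$ excludes at most $\epsilon|\mathcal C|/2$ more. □

**Remark.** This argument forces a logarithmic tail. If a smooth radial potential $f(\|y\|)$ has nonnegative Laplacian in the plane, then $\rho f'(\rho)$ is nondecreasing. If it is also bounded, then $f$ is either constant or asymptotic to a positive multiple of $\log\rho$.

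### 3.2 Visualization of Mixture Models

To keep distant outliers from slowing the algorithm, we may *clip* the input. This means shortening every $v_{ij}=(x_i-x_j)/\tau$ of length more than $10n\sqrt d$ to that length.

**Lemma 3.4.** *Algorithm 1 stops after $O(D^6\log D)$ iterations. The norm bound and part (b) of Theorem 3.1 also hold for matrices that are stable for the clipped input. Hence a matrix with these two properties can be found in $\mathrm{poly}(n,d)$ iterations.*

The proof is in Appendix A.1.

**Corollary 3.5.** *Let $0<\epsilon\le1/5$. Draw $N\ge Ck(d+\log k)/\epsilon^2$ points from a mixture of $k$ distributions with covariances at most $I$ and mixing weights at least $0.2/k$. Set*
$$r=\begin{cases}\sqrt{2\log(8/\epsilon)}&\text{for Gaussian components},\\ C\log(1/\epsilon)&\text{for log-concave components},\\ 2/\sqrt\epsilon&\text{in general}.\end{cases}$$
*Let $K\ge0$, and suppose that the means are $800(1+K)kr$-separated. Then the following holds with probability at least $0.99$. After any $KN$ or fewer points are added to the sample, every stable matrix at resolution $\tau=16r$ gives a $(1-\epsilon)$-visualization of the original $N$ points.*

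*Proof.* By a Chernoff bound, each component receives at least $0.1N/k$ points. In all three cases, the marginal of a component along a unit vector deviates from its mean by more than $r$ with probability at most $\epsilon/4$. This follows from the Gaussian tail bound, the exponential tail of log-concave laws, and Chebyshev's inequality, respectively.

Condition on the labels and apply Fact 2.1 to each cluster with accuracy $\epsilon/8$. Every cluster is then $(r,\epsilon)$-thin about its true mean. The total failure probability is below any given constant once $C$ is large.

After the points are added, each cluster has weight at least $0.1/((1+K)k)$. Theorem 3.1(b) now applies. □

For full visualization, the map must not be correlated with the noise of any single point. We arrange this in Appendix A.2, by first recovering the clusters and then fitting the map to their empirical means.

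**Corollary 3.6.** *Draw $n\ge Ck(d+\log k)$ points from a mixture of $k$ Gaussians with covariances at most $I$, mixing weights at least $0.2/k$, and $Ck\sqrt{\log n}$-separated means. With probability at least $0.99$, a procedure that makes four calls to Algorithm 1 on clipped inputs finds a full linear visualization.*

### 3.3 Connection to the Plank Problem

We recall the equal-width cases of two classical theorems.

**Lemma 3.7** (Bang, 1951; Ball, 2001). *For unit vectors $v_1,\dots,v_N\in\mathbb R^d$, some unit $z\in\mathbb R^d$ satisfies $|\langle z,v_i\rangle|\ge1/N$ for all $i$. For unit vectors $v_1,\dots,v_N\in\mathbb C^d$, some unit $z\in\mathbb C^d$ satisfies $|\langle z,v_i\rangle|\ge1/\sqrt N$ for all $i$.*

The real and imaginary parts of a complex vector $z$ are the rows of a map to the plane. Ball's theorem thus finds a planar map of norm $\sqrt N$ that shrinks none of $N$ given vectors. For our $n^2$ differences this norm is far too large, and it would magnify the noise within the clusters.

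Lemma 3.2 instead allows some vectors to have short images, provided that together they have small second moment in every direction. With a slightly different potential, the same argument contains Ball's theorem with its sharp constant.

**Proposition 3.8.** *For any $v_1,\dots,v_N\in\mathbb C^d$ there is a $z$ with $\|z\|^2\le N$ such that*
$$\sum_{i:\,|\langle z,v_i\rangle|<1}|\langle u,v_i\rangle|^2\le\|u\|^2\qquad\text{for all }u\in\mathbb C^d.$$

*Proof.* Let $\psi(y)=|y|^2$ for $|y|\le1$, and $\psi(y)=1+\log|y|^2$ otherwise. Then $\psi$ is $C^1$, and $\psi(y)\ge1+\log|y|^2$ everywhere. Let $z$ maximize $G(z)=\sum_i\psi(\langle z,v_i\rangle)-\|z\|^2$. Differentiating $G(tz)$ at $t=1$ gives
$$\|z\|^2=\sum_i\min\{1,|\langle z,v_i\rangle|^2\}\le N.$$

Now average $G(z+se^{\mathrm i\theta}u)-G(z)\le0$ over $\theta$, for small $s>0$. A term with $|\langle z,v_i\rangle|<1$ contributes exactly $s^2|\langle u,v_i\rangle|^2$. Every other term contributes at least zero, by the mean value property of $\log|y|$. The penalty contributes $-s^2\|u\|^2$. □

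If every $v_i$ has length $1+\eta$, taking $u=v_i$ shows that the sum is empty. Letting $\eta\to0$ gives the complex case of Lemma 3.7.

## 4 Limits of Linear Visualization

We now consider all linear maps to $\mathbb R^m$, for fixed $m\geq 1$. Define
$$\Gamma_1=k^2,\qquad\Gamma_m=k^{2/m}\min\{k,d\}^{1/2-1/m}\quad(m\ge2).$$
In particular, $\Gamma_2=k$.

**Theorem 4.1.** *For each $m$ there are constants $c,C,\epsilon_0>0$ with the following property. Let $k\ge2$, $0\le\epsilon\le\epsilon_0$, $n\ge C(kd)^3$ and $L=\sqrt{\log\min\{n,1/\epsilon\}}$. Draw $n$ points from the equal-weighted mixture of $\mathcal N(\mu_1,I),\dots,\mathcal N(\mu_k,I)$ in $\mathbb R^d$.*

(i) *If the means are $C\Gamma_mL$-separated, then with probability at least $0.99$ some linear map to $\mathbb R^m$ gives a $(1-\epsilon)$-visualization.*

(ii) *If $m\ge2$ and $d\ge k$, there are $c\Gamma_mL$-separated means for which, with probability at least $0.99$, no linear map to $\mathbb R^m$ does so.*

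(iii) *If $m\geq1$ and $d\ge C\log k$, the conclusion of (ii) holds at separation $c\Gamma_mL/\log^{3/2}k$. For $m=2$ it holds at separation $ckL/\sqrt{\log k}$.*

Some lower bound on $n$ is necessary in (ii) and (iii). For $n\le d$ the points are linearly independent, and every picture is linear.

The proof reduces the problem to the geometry of the means. Let
$$\mathsf{Gap}_m=\max_{A\in\mathbb R^{m\times d},\ \|A\|_2=1}\ \min_{\ell\ne\ell'}\|A(\mu_\ell-\mu_{\ell'})\|.$$

**Lemma 4.2.** *In the setting of Theorem 4.1, the following holds with probability at least $0.99$. A linear $(1-\epsilon)$-visualization exists if $\mathsf{Gap}_m\ge CL$, and none exists if $\mathsf{Gap}_m\le cL$.*

**Lemma 4.3.** *Every $1$-separated set of $k$ points in $\mathbb R^d$ has $\mathsf{Gap}_m\ge c/\Gamma_m$.*

**Lemma 4.4.** *If $m\ge2$ and $d\ge k$, the regular simplex with $k$ vertices and unit edges has $\mathsf{Gap}_m\le C/\Gamma_m$. If $m\ge1$ and $d\ge C\log k$, some $1$-separated set of $k$ points has $\mathsf{Gap}_m\le C\log^{3/2}k/\Gamma_m$. For $m=2$ the latter bound improves to $C\sqrt{\log k}/k$.*

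*Proof of Theorem 4.1.* Scaling the means scales $\mathsf{Gap}_m$ by the same factor. So (i) follows from Lemmas 4.2 and 4.3, and (ii) and (iii) follow from Lemmas 4.2 and 4.4. The lemmas are proved in Appendix B. □

**Remark** (Comparison with t-SNE). For $n=\mathrm{poly}(d)$ and $k\ll n^{1/5}$, t-SNE with early exaggeration fully visualizes these mixtures at separation $\tilde\Omega(d^{1/4})$, with high probability (Arora et al., 2018, Corollary 3.2). If $k\le d^{1/4}$ and $n\ge Ckd$, Corollary 3.6 achieves the same with a linear map.

In contrast, fix $\delta>0$ and let $d^{1/4+\delta}\le k\le d$ and $n=d^7$, with $d$ large. Then t-SNE fully visualizes the simplex mixture with edge length $ck$, while no linear map to the plane gives even a $(1-\epsilon_0)$-visualization. This separates t-SNE from *all* linear methods.

**Remark.** The factor $1/w(\mathcal S)$ in Theorem 3.1(a) is also optimal. Take the dataset to be the $k$ vertices of a simplex with edge length $ck\tau$. By Lemma 4.4, every $A$ with $\|A\|_F\le2$ draws two vertices within distance $\tau$. This pair has weight $2/k$ and standard deviation $ck\tau/2$.

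Below the threshold some collisions are unavoidable. Stable matrices keep their number to the worst-case optimum, up to a constant.

**Theorem 4.5.** *Let $r=\tau/16$.*

(i) *Let $A$ be stable for (1). Let $\mathcal C_1,\dots,\mathcal C_k$ be disjoint $(r,1/5)$-thin clusters of weight at least $w$, with $\Delta$-separated centers. Then for every $\ell$, at most $401\tau^2/(w\Delta)^2$ indices $\ell'\ne\ell$ satisfy $\|A(\mu_\ell-\mu_{\ell'})\|\le12r$.*

(ii) *If the centers form a regular simplex with edge length $\Delta\ge r\sqrt k$, then every $A\in\mathbb R^{2\times d}$ with $\|A\|_F\le2$ maps at least $ck^2\tau^2/\Delta^2$ of them into one disk of radius $r$.*

The two bounds match when $w=\Theta(1/k)$. The proof is in Appendix B.4.

## 5 Conclusion

For Gaussian mixtures, the cost of insisting on a linear picture is a separation proportional to the number of clusters. That separation is achieved by any local maximum of a simple objective, which also tolerates outliers and limits what a blob on the screen can hide.

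Our threshold is a worst case over the positions of the means. We do not claim that (1) competes with the best linear map on each individual dataset. A factor $\sqrt{\log k}$ also remains open in the plane when $\log k\ll d\ll k$. Finally, we have used a single resolution $\tau$, and it would be useful to handle clusters of very different widths in one picture.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 3.4

*Running time.* The second and third derivatives of $\phi$ are bounded. Those of $F$ therefore have norms at most $CD^2$ and $CD^3$. For small enough $c$, Taylor's theorem shows that a gradient step increases $F$ by at least $cD^{-2}/2$. An eigenvector step of length $s=cD^{-3}$ is taken only when the top eigenvalue exceeds $1$, so it increases $F$ by at least
$$s^2/2-CD^3s^3/6\ge c^2D^{-6}/4.$$
We have $F(0)=0$, and for every $A$,
$$F(A)\le\log(1+D^2\|A\|_F^2)-\|A\|_F^2\le2\log D.$$
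So there are $O(D^6\log D)$ iterations. After clipping, $D\le1+10n\sqrt d$.

*Correctness after clipping.* Lemma 3.2 applies to arbitrary vectors. It therefore suffices to establish the two outer bounds in (4) for the clipped vectors $\bar v_{ij}$, with $i$ and $j$ ranging over at least half of their clusters.

Suppose that $\|x_i-\mu\|>2r\sqrt d$. By Fact 2.2, a random unit vector $u'$ has $|\langle u',x_i-\mu\rangle|>r$ with probability at least $1/2$. Averaging Definition 1.2 over $u'$ shows that a thin cluster has at most $\epsilon|\mathcal C|$ such indices. After we discard them, a fraction at least $1-5\epsilon/2\ge1/2$ of the cluster remains $u$-good.

Take remaining $u$-good indices $i,j$ from the two clusters. Clipping only shortens vectors, so $\|A\bar v_{ij}\|\le1$. If $v_{ij}$ was not clipped, (4) holds as before. If it was clipped, then since $\Delta\ge80r$ and $w,w'\ge1/n$,
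$$|\langle u,\bar v_{ij}\rangle|\ge10n\sqrt d\cdot\frac{\Delta-2r}{\Delta+4r\sqrt d}\ge5n>\frac4{\sqrt{ww'}}.$$
The rest of the proof of Theorem 3.1(b) is unchanged. □

### A.2 Proof of Corollary 3.6

Let $r=C_1\sqrt{\log n}$ for a large constant $C_1$, and let $\tau=16r$. If $A$ is fixed with $\|A\|_F\le2$, and $\xi$ is a centered Gaussian vector with covariance at most $I$, then
$$\Pr[\|A\xi\|>2r]\le4e^{-r^2/2}\le10^{-4}/n.\tag{6}$$

Split $[n]$ into three nearly equal parts, and run Algorithm 1 on the clipped input of each part. The proof of Corollary 3.5 shows that, within each part, the clusters are $(r,1/5)$-thin and have weight at least $0.1/k$. By Lemma 3.4, each of the three matrices puts the true means more than $12r$ apart.

Each matrix is independent of the points outside its part. By (6), it maps all of those points to within $2r$ of the images of their means. Two such points are then in the same cluster exactly when their images are within distance $4r$. Every pair of indices avoids at least one part, so this recovers the clustering exactly.

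Now replace each point by the empirical mean $\hat\mu_\ell$ of its cluster, and run Algorithm 1 once more. Let $A^*$ be the matrix that this step produces from the true clustering. It equals the actual output whenever recovery succeeded.

Gaussian concentration gives $\|\hat\mu_\ell-\mu_\ell\|\le1$ for all $\ell$. The new clusters are $(r,0)$-thin about the $\hat\mu_\ell$, so $A^*$ puts the $\hat\mu_\ell$ more than $12r$ apart.

Given the true labels, each residual $x_i-\hat\mu_\ell$ with $i\in\mathcal C_\ell$ is a centered Gaussian vector with covariance at most $I$. It is independent of all the empirical means, and hence of $A^*$. By (6), $A^*$ maps every residual to a vector of length at most $2r$. So $A^*$ gives a full visualization. For large $C$, the failure probabilities add up to less than $0.01$. □

## B Proofs for Section 4

Throughout, $g$ is a standard normal variable, and $a=a(m)$ is defined by $\Pr[g>a]=1/(8m)$.

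### B.1 Proof of Lemma 4.2

Write $x_i=\mu_\ell+\xi_i$ for $i\in\mathcal C_\ell$. We may assume that $n$ is large and $\epsilon_0$ is small in terms of $m$. With probability $1-o(1)$, every cluster has size at least $n/(2k)\ge n^{2/3}/2$. We condition on such labels.

*Existence.* Let $A$ attain $\mathsf{Gap}_m$; it does not depend on the noise. Each $A\xi_i$ is a Gaussian vector in $\mathbb R^m$ with covariance at most $I$. Hence $\Pr[\|A\xi_i\|>C_1L]\le e^{-8L^2}$ for a suitable constant $C_1$. Put the indices with $\|A\xi_i\|>C_1L$ into $\mathcal P_{\rm err}$.

If $\epsilon\le n^{-1/4}$, then $e^{-8L^2}\le n^{-2}$, so $\mathcal P_{\rm err}$ is empty with probability at least $1-1/n$. Otherwise $e^{-8L^2}=\epsilon^8\le\epsilon/2$. Hoeffding's inequality then shows that each cluster loses at most an $\epsilon$ fraction, except with total probability $k\exp(-n^{1/6}/4)$. In both cases, Definition 1.1 holds once $\mathsf{Gap}_m\ge6C_1L$.

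*Nonexistence.* Let $\eta=\max\{\epsilon,n^{-1/4}\}$. By Fact 2.1, with probability $1-o(1)$ the noise vectors of each cluster give every halfspace its Gaussian probability, up to an error of
$$C\sqrt{k(d+\log n)/n}\le n^{-1/4}\le\eta.$$
We argue deterministically on this event, so $A$ may depend on the data in any way.

Suppose that $A$ gives a $(1-\epsilon)$-visualization. Then $A\ne0$, and we rescale it so that $\|A\|_2=1$. Define $t$ by $\Pr[g\ge t]=3\eta$. Since $\eta$ is small and $\log(1/\eta)\ge L^2/4$, we have $t\ge c_1L$ and $t\ge2a\sqrt m$.

Let $u$ be a top right singular vector of $A$. Each of the halfspaces $\langle u,\xi\rangle\ge t$ and $\langle u,\xi\rangle\le-t$ contains the noise of at least a $2\eta>\epsilon$ fraction of $\mathcal C_\ell$. So $\mathcal P_\ell\cap\mathcal C_\ell$ contains an index from each, and the image of $\mathcal P_\ell$ has diameter at least $2t$.

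Next take an orthonormal basis of the row space of $A$, which has at most $m$ vectors. At most a fraction $1/4+2m\eta<1-\epsilon$ of $\mathcal C_\ell$ has a noise coordinate of absolute value more than $a$ in this basis. Hence some $i_\ell\in\mathcal P_\ell\cap\mathcal C_\ell$ has $\|A\xi_{i_\ell}\|\le a\sqrt m$.

By the diameter bound, some point of $\mathcal P_\ell$ is drawn at distance at least $t$ from $Ax_{i_\ell}$. Definition 1.1 then forces $\|A(x_{i_\ell}-x_{i_{\ell'}})\|\ge2t$ for all $\ell'\ne\ell$. Therefore
$$\|A(\mu_\ell-\mu_{\ell'})\|\ge2t-2a\sqrt m\ge c_1L\qquad\text{for all }\ell\ne\ell',$$
so $\mathsf{Gap}_m\ge c_1L$. Any $c<c_1$ proves the lemma. □

### B.2 Proof of Lemma 4.3

Normalize the differences $\mu_\ell-\mu_{\ell'}$. This gives at most $k^2$ unit vectors, which lie in a subspace of dimension $d'=\min\{k,d\}$. It suffices to find a matrix of norm $O(1)$ that maps each of them to length at least $1/\Gamma_m$. For $m=1$ this is the real case of Lemma 3.7.

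Let $m\ge2$. Choose $m-2$ rows independently and uniformly from the unit sphere of the subspace. Call a vector *bad* if its inner product with each of these rows is at most $1/\Gamma_m$ in absolute value. (For $m=2$, every vector is bad.) By Fact 2.2, the expected number of bad vectors is at most
$$k^2\left(\sqrt{d'}/\Gamma_m\right)^{m-2}=\Gamma_m^2.$$

Fix rows that leave at most this many bad vectors. The complex case of Lemma 3.7 gives a unit vector $z$ with $|\langle z,v\rangle|\ge1/\Gamma_m$ for every bad $v$. Use the real and imaginary parts of $z$ as the last two rows. The resulting matrix has the required property, and its Frobenius norm is at most $\sqrt m$. □

### B.3 Proof of Lemma 4.4

A set containing two points at distance $1$ has $\mathsf{Gap}_m\le1$. This settles the case of bounded $k$, so assume that $k$ is large in terms of $m$.

*The simplex.* Let $\mu_\ell=e_\ell/\sqrt2$ and $\|A\|_2=1$. Then $\sum_\ell\|A\mu_\ell\|^2\le\|A\|_F^2/2\le m/2$. So at least $k/2$ of the images lie in the ball of radius $\sqrt{m/k}$ about the origin. If they are $\delta$-separated, comparing volumes gives
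$$k/2\le\left(1+2\sqrt{m/k}\,/\delta\right)^m.$$
Thus $\delta\le Ck^{-1/2-1/m}=C/\Gamma_m$.

*Lower dimensions.* Take an integer $s$ with $C_0\log k\le s\le\min\{d,k/\log^2k\}$, and draw $g_1,\dots,g_k$ independently from $\mathcal N(0,I_s)$. For large $C_0$, all pairwise distances lie in $[\sqrt s,2\sqrt s]$ with probability at least $0.9$.

Fix $A\in\mathbb R^{m\times s}$ with $\|A\|_2=1$, and let $0<\delta\le1$. Each $Ag_\ell$ lies in the cube $[-a,a]^m$ with probability at least $3/4$. Except with probability $e^{-k/8}$, the number $q$ of images in the cube is therefore at least $k/2$.

Cut the cube into $M\le C\delta^{-m}$ cells of diameter at most $\delta$. Given which images lie in the cube, their cells are i.i.d. By Maclaurin's inequality, the probability that these cells are all distinct is largest for the uniform law, so it is at most $e^{-q(q-1)/(2M)}$. Hence
$$\Pr\left[\min_{\ell\ne\ell'}\|A(g_\ell-g_{\ell'})\|>\delta\right]\le e^{-k/8}+e^{-ck^2\delta^m}.\tag{7}$$

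Set $\delta=(C_1s\log k/k^2)^{1/m}$, which lies in $[k^{-2},1]$. The matrices with $\|A\|_2=1$ have a $k^{-3}$-net in spectral norm of size at most $(3k^3)^{ms}$. Since $s\log k\le k/\log k$, the sum of (7) over the net is less than $0.1$ when $C_1$ and $k$ are large.

Fix an outcome for which the distance bounds hold and every matrix in the net maps some pair to within $\delta$. Then every $A$ with $\|A\|_2=1$ maps some pair to within $\delta+2\sqrt s\,k^{-3}\le2\delta$. The points $g_\ell/\sqrt s$, viewed in $\mathbb R^d$, are thus $1$-separated and satisfy
$$\mathsf{Gap}_m\le2\delta/\sqrt s\le C(\log k)^{1/m}\,k^{-2/m}s^{1/m-1/2}.$$

For $m=1$ and $m=2$, take $s=\lceil C_0\log k\rceil$. This gives $C\log^{3/2}k/k^2$ and $C\sqrt{\log k}/k$, respectively. For $m\ge3$, take $s=\min\{d,\lfloor k/\log^2k\rfloor\}$. Then $s\ge\min\{k,d\}/(2\log^2k)$, which gives $C\log k/\Gamma_m$. □

### B.4 Proof of Theorem 4.5

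(i) Let $J$ consist of $\ell$ and the indices $\ell'$ in question, and let $q=|J|$. We may assume that $q\ge2$. Since the clusters are disjoint, $q\le1/w$.

Fix a unit vector $u$. For distinct $b,b'\in J$, let $M_{bb'}$ be the minimum of $\langle u,x_i-x_j\rangle^2$ over $u$-good indices $i\in\mathcal C_b$ and $j\in\mathcal C_{b'}$. By Lemma 3.3 there are at least $w^2n^2/4$ such pairs. Each of them satisfies $\|A(x_i-x_j)\|\le28r\le2\tau$. So (3) with $s=2$ gives, summing over ordered pairs,
$$\sum_{b\ne b'}M_{bb'}\le200\tau^2/w^2.$$
We also have $\langle u,\mu_b-\mu_{b'}\rangle^2\le2M_{bb'}+8r^2$. Therefore
$$\sum_{b\ne b'}\langle u,\mu_b-\mu_{b'}\rangle^2\le400\tau^2/w^2+8r^2q^2\le401\tau^2/w^2.$$

The differences $\mu_b-\mu_{b'}$ span a space of dimension at most $q-1$. Summing the last inequality over an orthonormal basis of that space gives
$$q(q-1)\Delta^2\le401(q-1)\tau^2/w^2,$$
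which is the claimed bound.

(ii) Up to an isometry, $\mu_\ell=\Delta e_\ell/\sqrt2$, so $\sum_\ell\|A\mu_\ell\|^2\le2\Delta^2$. At least $k/2$ of the images lie in a disk of radius $2\Delta/\sqrt k$. Since $\Delta\ge r\sqrt k$, this disk is covered by at most $C\Delta^2/(kr^2)$ disks of radius $r$. One of them contains at least $ck^2\tau^2/\Delta^2$ images. □
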